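# Identification of distributions for risks from the c-statistic as a function of the first moment

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a distribution of risks can be identified from first moments and c-statistics without choosing a parametric family. When the baseline risk of a calibrated model moves, as it does across prediction horizons or outcome cut-points, the mean and the c-statistic trace out a curve. The size of the moves is not assumed known. Under proportional odds, the mean and any arc of this curve single out, among all distributions, every distribution with a positive continuous density (including the beta, logit-normal, and probit-normal) and every distribution with finite support. Under proportional hazards, the same is true of every distribution of risks bounded away from one, and of the logit-normal. Finitely many points of the curve are not enough in general, but matching more and more of them recovers the distribution in the limit.

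## Background

Sample size and Value of Information calculations for a risk prediction model take the distribution of risks as an input (Riley et al. 2021), while published reports usually give only its mean $m$ and c-statistic $c$. Sadatsafavi, Lee, and Petkau (2024) proved that these two numbers identify a member of any quantile-identifiable family of continuous, strictly increasing CDFs. The result has since been combined with a calibration function in Bayesian sample size calculations (Sadatsafavi et al. 2025). In both works the investigator supplies the family, and $m$ and $c$ cannot check that choice.

Often, however, one model gives rise to many pairs $\{m,c\}$. A survival model has an event probability and a time-dependent c-statistic at each horizon (Heagerty, Lumley, and Pepe 2000). A proportional odds model has a pair for each cut-point of the outcome. These pairs share one linear predictor and differ only in the baseline. Can they replace the choice of a family?

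If the baseline were known, the means alone would be an invertible integral transform of the distribution. With an unspecified baseline, the means say nothing about its shape. All the information then lies in how $c$ varies with $m$.

The forward relation is understood. Viallon and Latouche (2011) express the time-dependent c-statistic through the risk distribution, and Dey and Zipunnikov (2019) study its dependence on prevalence under a Gaussian copula. The closest inverse result we know is that of Konstantopoulos and Yuan (2019), who ask whether the ratio of the Laplace transforms of two powers of a function identifies the function, and treat polynomials and entire functions. There the argument of the transforms is observed; here it is not. We know of no earlier identification of a risk distribution from means and c-statistics without a parametric family. We prove such results for both proportional odds and proportional hazards.

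## Notation and definitions

Let the risk $R\in(0,1)$ have CDF $F$, and let $Y\mid R\sim\text{Bernoulli}(R)$. (The letter $\pi$ denotes the usual constant.) Jumps in $F$ are allowed, and ties count one half in the c-statistic. With $R'$ an independent copy of $R$ and $M=\mathbb E\min(R,R')$,

$$m(1-m)(2c-1)=\mathbb E\{R(1-R')\operatorname{sign}(R-R')\}=\tfrac12\mathbb E|R-R'|=m-M. \tag{1}$$

This is the identity of Sadatsafavi, Lee, and Petkau (2024) in another form. Knowing $\{m,c\}$ is thus the same as knowing $\{m,M\}$. Since $\min(R,R')>RR'$, we always have $c<1$.

A *shift* of the baseline by $s>0$ replaces $R$ by $T_s(R)$, where

$$T_s(r)=\frac{sr}{1-r+sr}\quad\text{(proportional odds)},\qquad T_s(r)=1-(1-r)^s\quad\text{(proportional hazards)}.$$

As $s$ runs over $(0,\infty)$, the mean of $T_s(R)$ increases from 0 to 1 with positive derivative. We define the *profile* $c_F(m)$, $0<m<1$, as the c-statistic of the shift whose mean is $m$.

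The profile is real-analytic. It is therefore determined by its values on any set with a limit point in $(0,1)$, such as a short range of horizons. All shifts of $F$ have the same profile, and only one of them has the same mean as $F$. Identification up to a shift is consequently full identification once the mean is given.

We say that $F$ has *no gaps* if

$$\int\frac{dF(r)}{(r-x)^2}=\infty\quad\text{for every }x\text{ with }0<F(x)<1.$$

This holds if the support is an interval in whose interior $F$ has a positive continuous density. It is preserved when atoms or other components are mixed in on that interval.

## Theorem 1

Under proportional odds, let $F_1$ and $F_2$ have the same profile. Then $F_2$ is a shift of $F_1$ in each of the following cases:

- **(a)** $F_1$ has no gaps and $0<F_1<1$ on $(0,1)$, while $F_2$ is arbitrary;
- **(b)** both $F_1$ and $F_2$ have no gaps;
- **(c)** $F_1$ has finite support, while $F_2$ is arbitrary.

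## Proof

Put $\xi=-\operatorname{logit}R$, $t=\log s$, and $\sigma(t)=e^t/(1+e^t)$, so that $T_s(R)=\sigma(t-\xi)$. Let $G$ be the CDF of $\xi$ and $\bar G(\xi)=\{G(\xi-)+G(\xi)\}/2$. The mean and expected minimum after the shift are

$$L(t)=\int\sigma(t-\xi)\,dG,\qquad M(t)=\int\sigma(t-\xi)\,d(G^2)=2\int\sigma(t-\xi)\,\bar G\,dG.$$

On the real line, $L$ is the CDF of $\xi$ plus an independent logistic variable. The logistic characteristic function has no zeros, so $L$ determines $G$. By (1), equality of the profiles means that the real-analytic increasing bijection $\varphi=L_2^{-1}\circ L_1$ of $\mathbb R$ satisfies

$$L_1=L_2\circ\varphi,\qquad M_1=M_2\circ\varphi. \tag{2}$$

We must show that $\varphi$ is a translation.

The functions $L$ and $M$ are holomorphic in the strip $S=\{t=x+iy:|y|<\pi\}$. Let $S_+$ be its upper half. We have

$$\operatorname{Im}\sigma(x+iy)=k(x,y)\sin y,\qquad k(x,y)=\frac1{2(\cosh x+\cos y)},$$

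so $\operatorname{Im}L>0$ in $S_+$.

**Step 1. If $\varphi$ continues analytically to a map $S_+\to S_+$, it is a translation.**

Extend $\varphi$ to $S$ by reflection and fix a real $\xi$. The function $z\mapsto\sigma(\varphi(\log z)-\xi)$ is holomorphic off $(-\infty,0]$, preserves the upper half-plane, and increases from 0 to 1 on $(0,\infty)$. Every such function is a mixture of the functions $z/(z+\lambda)$, $\lambda>0$ (Schilling, Song, and Vondraček 2012, Theorem 6.2). Hence

$$\sigma(\varphi(t)-\xi)=\int\sigma(t-\eta)\,\nu_\xi(d\eta)$$

for a unique probability measure $\nu_\xi$ on $\mathbb R$, which depends continuously on $\xi$.

Let $q$ be the quantile function of $G_2$. Fix $\eta$, and write $g=G_1(\eta)$ and $a(u)=\nu_{q(u)}((-\infty,\eta])$. By (2) and uniqueness of the transform,

$$\int_0^1a(u)\,du=g,\qquad\int_0^12u\,a(u)\,du=g^2.$$

It follows that $\int_0^1(u-g)\{a(u)-\mathbf 1(u\le g)\}\,du=0$. The integrand is non-negative, so $a(u)\in\{0,1\}$ for almost every $u$. Taking all rational $\eta$ shows that some $\nu_\xi$ is a point mass. For that $\xi$, the representation says that $\varphi$ is a translation.

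This step uses no assumption on either distribution, so it also applies to $\varphi^{-1}$.

**Step 2. Case (c).**

Here $L_1$ and $M_1$ are rational functions of $z=e^t$. The poles of $L_1$ are simple and lie at the points $-e^{\xi_i}$, where the $\xi_i$ are the atoms of $G_1$. At these poles $M_1/L_1$ takes the distinct values $2\bar G_1(\xi_i)$.

By Lüroth's theorem, the field $\mathbb C(L_1,M_1)$ is generated by one rational function $w(z)$. At a simple pole of $L_1$ the map $w$ is unramified. Any other point with the same value of $w$ would be a pole with the same value of $M_1/L_1$, which is impossible. So $w$ has degree one, and $z=P(L_1,M_1)$ for some rational function $P$.

The function $Z=P(L_2,M_2)$ is meromorphic in $S$ and equals $\exp\varphi^{-1}$ on $\mathbb R$. Substituting $Z(t)$ for $z$ in $L_1$ gives $L_2(t)$. As a function of $z$, $L_1$ has positive imaginary part only in the upper half-plane. Thus $\log Z$ continues $\varphi^{-1}$ to a map $S_+\to S_+$, and Step 1 applies.

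**Step 3. A potential for cases (a) and (b).**

For $t=x+iy\in S_+$ define

$$\kappa(t)=\operatorname{Arg}(1+e^t)+(\pi-y)\operatorname{Re}\sigma(t),\qquad\Sigma(t)=\int\kappa(t-\xi)\,dG.$$

Since $\sigma$ is the derivative of $\log(1+e^t)$,

$$d\Sigma=\operatorname{Im}L\;dx+(\pi-y)\,d\operatorname{Re}L. \tag{3}$$

Consider the analytic set

$$\mathcal Z=\{(t_1,t_2)\in S_+\times S_+:\ L_1(t_1)=L_2(t_2),\ M_1(t_1)=M_2(t_2)\}.$$

The following fact is proved in the Appendix. It is the only place where the absence of gaps is used.

**Lemma.** *In cases (a) and (b), $\Sigma_1(t_1)-\Sigma_2(t_2)\to0$ along any sequence in $\mathcal Z$ that has $\operatorname{Im}t_1=\operatorname{Im}t_2$ and leaves every compact subset of $S_+\times S_+$.*

The set $\mathcal Z$ has dimension one and contains the graph of $\varphi$ over a small upper half-disc centered at 0. Let $X$ be the normalization of the irreducible component containing this graph. Then $X$ is a connected Riemann surface with a proper holomorphic map $(t_1,t_2):X\to S_+\times S_+$.

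If $h=t_1-t_2$ is constant on $X$, then $\varphi$ is a translation. Suppose from now on that $h$ is not constant.

**Step 4. The function $\operatorname{Im}h$ has no zeros on $X$.**

The argument is modeled on comparison proofs for the dam problem in free boundary theory (Carrillo-Menéndez and Chipot 1982). Let $\Gamma=\{\operatorname{Im}h=0\}$ and $E=\Sigma_1(t_1)-\Sigma_2(t_2)$. On $\Gamma$ the two points have the same $y$ and the same value of $L$. By (3), along arcs of $\Gamma$,

$$dE=\operatorname{Im}L\;dh,\qquad\operatorname{Im}L>0.$$

Near any point of $\Gamma$ there is a coordinate $w$ in which $h=h_0+w^n$, with $h_0$ real and $n\ge1$. The rays $\arg w=0$ and $\arg w=\pi/n$ lie in $\Gamma$. The function $E$ strictly increases along the first and strictly decreases along the second. So $E|_\Gamma$ has no local maximum or minimum.

However, $\Gamma$ is closed, and by the Lemma $E|_\Gamma$ vanishes at infinity. If $\Gamma$ were non-empty, $E|_\Gamma$ would attain a maximum or a minimum. Hence $\Gamma$ is empty.

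**Step 5. Continuation of $\varphi$.**

As $X$ is connected, $\operatorname{Im}h$ has one sign. The rest of the proof is symmetric in the two indices, so suppose $\operatorname{Im}t_2<\operatorname{Im}t_1$ on $X$.

If $t_1$ stays in a compact subset of $S_+$, then $\operatorname{Im}t_2$ stays away from $\pi$ and $\operatorname{Im}L_2(t_2)$ stays away from 0. By the formula for $\operatorname{Im}\sigma$, this confines $t_2$ to a compact subset of $S_+$. Thus $t_1:X\to S_+$ is proper, and so is a finite branched covering. Averaging $t_2$ over its fibers, with multiplicities, defines a holomorphic map $\tilde\varphi:S_+\to S_+$.

In the strip $|y|<\pi/2$, the derivative $\sigma'(t)=\{2\cosh(t/2)\}^{-2}$ has positive real part. So does $L_2'$, which makes $L_2$ injective on this convex set. For $\operatorname{Im}t_1<\pi/2$, all points of a fiber therefore have the same $t_2$, and $L_2\circ\tilde\varphi=L_1$. By injectivity again, $\tilde\varphi$ agrees with $\varphi$ near the real line.

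Step 1 now shows that $\varphi$ is a translation, contradicting the supposition that $h$ is not constant. ∎

## Theorem 2

Under proportional hazards, let $F_1$ and $F_2$ have the same profile, with $F_2$ arbitrary. Then $F_2$ is a shift of $F_1$ in each of the following cases:

- **(a)** $F_1(r)=1$ for some $r<1$;
- **(b)** $F_1$ is logit-normal.

Case (a) covers every Cox model with bounded predictors, whether these are discrete, continuous, or mixed.

## Proof

Write $\|f\|_r=\max_{|z|=r}|f(z)|$. We use five classical facts.

1. If $A$ and $g$ are non-constant entire functions with $g(0)=0$, then $\|A\circ g\|_r\ge\|A\|_{\gamma\|g\|_{r/2}}$ for an absolute constant $\gamma>0$. If $A\circ g$ has finite order, then $g$ is a polynomial or $A$ has order zero (Pólya 1926).
2. A non-constant entire function of order below $1/2$ has unbounded minimum modulus on the circles $|z|=r$ (Wiman's theorem; Boas 1954, Chapter 3).
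3. An entire function with $\log\|g\|_r=o(r)$ that is bounded on a line is constant (Boas 1954, Chapter 6).
4. If $f\in L^1[0,1]$ is non-zero, then $\limsup_{z\to+\infty}z^{-1}\log|\int_0^1e^{zx}f(x)\,dx|$ is the right endpoint of its essential support (Boas 1954, Chapter 6).
5. The Laplace transform of a positive measure is singular at a finite abscissa of convergence (Widder 1941, Chapter II).

Put $\theta=-\log(1-R)$, so that a shift multiplies $\theta$ by $s$. With $\theta'$ an independent copy, define

$$Q(x)=\mathbb P(\theta>x),\qquad U(z)=\mathbb Ee^{z\theta},\qquad V(z)=\mathbb Ee^{z\min(\theta,\theta')}.$$

After a shift by $s$, we have $m=1-U(-s)$ and $M=1-V(-s)$. In both cases of the theorem $U_1$ and $V_1$ are entire, and $\Theta=U_1\circ V_1^{-1}$ is a real-analytic bijection of $(0,\infty)$ with positive derivative. Equality of the profiles means that

$$U_2(z)=\Theta(V_2(z)),\qquad z\le0. \tag{4}$$

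**Step 1. Both $U_1$ and $U_2$ are entire of finite order.**

If $\mathbb E\theta_2$ were infinite, then as $s\downarrow0$

$$\frac{1-V_2(-s)}{1-U_2(-s)}=\frac{\int e^{-sx}Q_2^2\,dx}{\int e^{-sx}Q_2\,dx}\to0.$$

By (4) the limit is $1/\Theta'(1)>0$, so the mean is finite. Next, for non-negative integers $i,j$,

$$\mathbb E\min(\theta_2,\theta_2')^{i+j}\le\mathbb E\theta_2^i\;\mathbb E\theta_2^j. \tag{5}$$

If $\theta_2$ has $n$ moments, (5) makes $V_2$ a $C^{2n}$ function on $(-\infty,0]$. By (4) so is $U_2$, and $\theta_2$ has $2n$ moments. All moments are therefore finite.

Let $u$ and $v$ be the formal Taylor series of $U_2-1$ and $V_2-1$ at 0. Let $\mu=\mathbb E\theta_2$, and let $\ll$ denote coefficientwise inequality. By (5), $v\ll\mu z+u^2$. Since $\Theta$ is analytic at 1, (4) gives, for some constant $C$,

$$u\ll\sum_{n\ge1}C^nv^n\ll\Phi(z,u),\qquad\Phi(z,w)=\sum_{n\ge1}C^n(\mu z+w^2)^n.$$

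The coefficient of $z^n$ in $\Phi(z,u)$ involves only lower coefficients of $u$. By induction, $u$ is dominated by the solution of $w=\Phi(z,w)$ with $w(0)=0$. That solution is analytic by the implicit function theorem, because $\Phi(0,0)=\Phi_w(0,0)=0$. Hence $z_0=\sup\{z:U_2(z)<\infty\}$ is positive.

For $z\ge0$ we have $V_j(2z)\le U_j(z)^2$, so $V_2$ is analytic on $(-\infty,2z_0)$. If $z_0$ were finite, $\Theta\circ V_2$ would continue $U_2$ past $z_0$, contradicting Fact 5. Thus $U_2$ and $V_2$ are entire, and (4) holds on all of $\mathbb R$.

Now let $z\to+\infty$. In case (a), $\log U_1$ and $\log V_1$ are both asymptotic to $z\operatorname{ess\,sup}\theta_1$. In case (b), let $\tau^2$ be the variance of the logit. Then $\log Q_1(x)\sim-x^2/(2\tau^2)$, so $\log U_1\sim\tau^2z^2/2$ and $\log V_1\sim\tau^2z^2/4$. In both cases $\Theta(w)\le w^3$ for large $w$. Therefore, for large $z$,

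$$U_j(2z)\le V_j(2z)^3\le U_j(z)^6.$$

So $\log U_j$ grows at most polynomially. Since $|U_j(z)|$ and $|V_j(z)|$ are at most $U_j(|z|)$, all four functions have finite order.

**Step 2. A common factorization.**

There are non-constant entire functions $A,B,g_1,g_2$, with $g_1(0)=g_2(0)=0$, such that

$$U_j=A\circ g_j,\qquad V_j=B\circ g_j,\qquad j=1,2. \tag{6}$$

To see this, recall that the germs of irreducible analytic curves in $\mathbb C^2$ form a one-dimensional complex manifold, whose components are the analytic configurations of Weyl (1955). Every non-constant holomorphic map $\mathbb C\to\mathbb C^2$ lifts holomorphically to one component. (For related constructions of common factors, see Eremenko and Rubel 1996.)

By (4), the maps $(U_1,V_1)$ and $(U_2,V_2)$ define the same germ at $z=0$, so they lift to the same component. This surface carries a non-constant holomorphic function, so its universal cover is not the sphere. It receives a non-constant map from $\mathbb C$, so by Liouville's theorem its universal cover is not the disc. The universal cover is therefore $\mathbb C$. Lifting both maps to it, with a common base point taken as the origin, gives (6).

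**Step 3. The case where $g_1$ is a polynomial.**

If its degree were at least two, the sum of the roots of $g_1(z)=w$ would not depend on $w$. For every $w$, some root would then lie in a fixed half-plane $\operatorname{Re}z\le x_0$. This would give $|A(w)|\le U_1(x_0)$ for all $w$, which is impossible. So $g_1$ is linear.

Since $U_1(z)\ge e^{z\mathbb E\theta_1}$ for real $z$, the order of $A$ is at least one. By Fact 1, $g_2$ is a polynomial, and by the same argument it is linear. Thus $U_1(z)=U_2(\lambda z)$ with $\lambda=\mathbb E\theta_1/\mathbb E\theta_2>0$, as required.

We may now assume that $g_1$ is not a polynomial. By Fact 1, $A$ and $B$ have order zero. On $\operatorname{Re}z\le0$ we have $|A\circ g_1|\le1$. By Fact 2 and connectedness, $g_1$ is bounded on that half-plane.

**Step 4. Completion of case (a).**

If $A$ were not a polynomial, we would have $\log\|A\|_r/\log r\to\infty$. Fact 1 would then give $\log\|g_1\|_{r/2}=o(\log\|U_1\|_r)=o(r)$, contradicting Fact 3. So $A$ is a polynomial, and likewise $B$. They have the same degree $d$, because $\log U_1\sim\log V_1$ at $+\infty$.

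Let $p\ne0$ be the leading coefficient of $B$ divided by that of $A$, and let $\Psi=\Theta^{-1}$. From $\Psi'(U_1)=B'(g_1)/A'(g_1)$ we obtain

$$\Psi'(w)=p+O(w^{-1/d}),\qquad w\to+\infty. \tag{7}$$

In particular $V_j(z)/U_j(z)\to p$ for both $j$ as $z\to+\infty$. On the other hand,

$$V_j(z)=\mathbb E\big[\{Q_j(\theta_j-)+Q_j(\theta_j)\}e^{z\theta_j}\big].$$

Hence $V_j/U_j$ tends to the probability that $\theta_j$ equals its essential supremum, which is zero if $\theta_j$ is unbounded. Both variables are therefore bounded, with an atom of mass $p$ at the top. Rescale each so that its top is at 1; this leaves $\Psi$ unchanged.

Now $U_j(z)\ge pe^z$, so (7) and the mean value theorem give

$$|(V_1-pU_1)-(V_2-pU_2)|\le Ce^{-z/d}\,|U_1-U_2|$$

for large $z$. Put $\delta=Q_1-Q_2$. Integration by parts turns this into

$$\Big|\int_0^1e^{zx}\,\delta\,(Q_1+Q_2-p)\,dx\Big|\le Ce^{-z/d}\,\Big|\int_0^1e^{zx}\,\delta\,dx\Big|.$$

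Since $Q_1+Q_2-p\ge p>0$ on $[0,1)$, the two integrands have the same essential support. By Fact 4 this is impossible unless $\delta=0$.

**Step 5. Completion of case (b).**

As $s\to+\infty$, $g_1(-s)$ stays bounded and $A(g_1(-s))\to0$. The cluster set of $g_1(-s)$ is connected and consists of zeros of $A$, so it is a single point $w_0$. Let

$$W(s)=\mathbb Ee^{-s\max(\theta_1,\theta_1')}=(2A-B)(g_1(-s)).$$

Comparing orders of vanishing at $w_0$ shows that, for some $\beta>0$,

$$W(s)/U_1(-s)^\beta\ \text{ has a finite positive limit.} \tag{8}$$

Let $H=1-Q_1$. As $x\downarrow0$, the logit-normal satisfies $\log H(x)\sim-(\log x)^2/(2\tau^2)$ and $H(x)/H(2x)\to0$. We have

$$e^{-1}H(1/s)\le U_1(-s)\le H\big((\log s)^3/s\big)+e^{-(\log s)^3},$$

and the same bounds hold for $W$ with $H^2$ in place of $H$. Thus $\log W(s)\sim2\log U_1(-s)$, and $\beta=2$.

But $W(s)/U_1(-s)^2$ is the expectation of $e^{s\min(\theta,\theta')}$ for two independent draws from the law proportional to $e^{-sx}dH(x)$. Under this law, for each fixed $a>0$,

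$$\mathbb P(s\theta\le a)\le e^{2a}H(a/s)/H(2a/s)\to0.$$

The expectation therefore tends to infinity, contradicting (8). So $g_1$ is a polynomial, and Step 3 applies. ∎

## Implementation

Each reported pair $\{m_k,c_k\}$ gives the two equations

$$\int_0^1F(x)\,T_{s_k}'(x)\,dx=1-m_k,\qquad\int_0^1F^2(x)\,T_{s_k}'(x)\,dx=1-2c_km_k+(2c_k-1)m_k^2. \tag{9}$$

For a candidate $F$, the first determines the unknown $s_k$ and the second is a constraint on $F$. This suggests fitting a flexible class of CDFs to all available pairs. Finitely many pairs do not identify $F$ in general (see the Appendix), but the following statement justifies the approach in the limit.

**Corollary.** *Let $F$ satisfy the assumption on $F_1$ in Theorem 1(a), 1(c), or 2, under the corresponding model. Let $m_0$ be its mean, and let $m_1,m_2,\dots$ be distinct values converging to $m_0$. If distributions $F_n$ have mean $m_0$ and $c_{F_n}(m_k)\to c_F(m_k)$ for every $k\ge0$, then $F_n\to F$ weakly.*

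*Proof.* Let $F^*$ be a subsequential limit on $[0,1]$, with masses $q_0$ and $q_1$ at 0 and 1. The mean and expected minimum of the shifted $F_n$ converge to those of the shifted $F^*$, locally uniformly in $s$. In particular $F^*$ has mean $m_0$ and c-statistic $c_F(m_0)<1$, so it is not concentrated on $\{0,1\}$.

The profile of $F^*$ is then defined and analytic on $(q_1,1-q_0)$. It agrees with $c_F$ at $m_k$ for all large $k$, and hence on that whole interval. If $q_1>0$, then $(m,M)\to(q_1,q_1^2)$ as $s\to0$. By (1) this forces $c_F(q_1)=1$, which is false. Similarly $q_0=0$. The theorems now give $F^*=F$. ∎

## Remarks

A single pair $\{m,c\}$ selects a distribution within a family. Our results show that the variation of $c$ with $m$ also selects the family. Under proportional odds, for example, no distribution can reproduce an arc of the profile of a beta distribution unless it is a shift of that distribution.

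The profile also detects asymmetry, which a single c-statistic cannot. Under proportional odds, replacing $R$ by $1-R$ turns $c_F(m)$ into $c_F(1-m)$. By Theorem 1(b), a distribution with no gaps has a profile symmetric about $m=1/2$ exactly when its linear predictor is symmetric about some point.

These are population-level statements. They assume that the model is calibrated at each baseline and that the link is known. The proofs use analytic continuation and give no rate of convergence, and we have not studied numerical performance. Fine features of the distribution may be poorly determined by estimated c-statistics.

We do not know whether the remaining conditions can be removed. Theorem 1 leaves open distributions with infinite support and gaps. Theorem 2 leaves open most unbounded distributions of the relative hazard, including the gamma and log-normal and those induced by beta or probit-normal risks.

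## Appendix

### Proof of the Lemma

It suffices to prove the claim along a further subsequence of any subsequence. We pass to subsequences freely and omit the sequence index. Write $t_j=x_j+iy$, and assume $x_j\to a_j\in[-\infty,\infty]$ and $y\to b\in[0,\pi]$. The value $L=L_j(t_j)$ is common to $j=1,2$, and so are

$$J=\frac{\operatorname{Im}L}{\sin y}=\int k(x_j-\xi,y)\,dG_j,\qquad K=\frac{\operatorname{Im}M_j(t_j)}{2\sin y}=\int\bar G_j\,k(x_j-\xi,y)\,dG_j.$$

The functions $k$, $\sigma$, and $\kappa$ extend continuously to $[-\infty,\infty]\times[0,\pi]$ with the point $(0,\pi)$ removed. They have the following properties.

- $k$ vanishes only at $x=\pm\infty$, and $|\sigma|^2=e^xk\le1+2k$.
- $\kappa$ is bounded, because $|\sigma|\le1$ for $y\le\pi/2$ and $|\sigma|\le1/\sin y$ otherwise.
- $\kappa=\pi\operatorname{Re}\sigma$ on the sides $y=0$ and $x=\pm\infty$, and $\kappa=\pi\mathbf 1(x>0)$ on the side $y=\pi$.

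**Case 1: $b<\pi$.** If $b>0$, some $a_j$ is infinite, since the sequence leaves every compact set. Then $J\to0$, which forces both $a_j$ to be infinite. Whether $b=0$ or $b>0$, dominated convergence gives $\Sigma_j-\pi\operatorname{Re}L\to0$ for both $j$.

**Case 2: $b=\pi$ and $J$ is bounded.** If $a_j$ is finite, Fatou's lemma gives $\int(\xi-a_j)^{-2}dG_j<\infty$. In particular $G_j$ has no atom at $a_j$, so $\Sigma_j\to\pi G_j(a_j)$.

We claim that $G_j(a_j)\in\{0,1\}$ for both $j$. In case (b) of Theorem 1 this is the no-gaps condition, which is unaffected by the logit transformation.

In case (a), that condition forces $a_1$ to be infinite. If $a_1=-\infty$, then $\limsup K\le G_1(\eta)\sup J$ for every real $\eta$, so $K\to0$. If $a_2$ were finite, Fatou's lemma would give

$$\liminf K\ge\int\bar G_2\,k(a_2-\xi,\pi)\,dG_2>0.$$

So $a_2$ is infinite. If $a_1=+\infty$, the same argument applies to $J-K$. This proves the claim.

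The functions $\sigma(t_j-\xi)$ are bounded in $L^2(G_j)$, and hence uniformly integrable. Therefore

$$L\to\int\frac{dG_j(\xi)}{1-e^{\xi-a_j}}.$$

This limit is at most 0 if $G_j(a_j)=0$, and at least 1 if $G_j(a_j)=1$. Since $L$ is common, $G_1(a_1)=G_2(a_2)$, and $\Sigma_1-\Sigma_2\to0$.

**Case 3: $b=\pi$ and $J\to\infty$.** Let $\omega(\vartheta)=\frac12-(\vartheta-\sin\vartheta\cos\vartheta)/\pi$. We show that, for an arbitrary distribution $G$,

$$\frac{\Sigma}{\pi}-\frac KJ-\frac{|L|^2}{J}\,\omega(\operatorname{Arg}L)\to0. \tag{10}$$

The last two terms are common to $j=1,2$, so this will finish the proof. We drop the index $j$.

Let $p$ be the mass of $G$ at $a$, with $p=0$ if $a$ is infinite. Outside any neighborhood $I$ of $a$, the kernels $k$ and $\sigma$ are eventually bounded. The probability measures $k\,dG/J$ therefore concentrate at $a$. By Cauchy–Schwarz, the contribution of $I\setminus\{a\}$ to $L$ is at most $\{G(I\setminus\{a\})(1+2J)\}^{1/2}$ in modulus. Shrinking $I$ gives

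$$L=p\,\sigma(t-a)+o(\sqrt J).$$

If $p=0$, then $|L|^2/J\to0$, while $K/J$ and $\Sigma/\pi$ both tend to $G(a)$. So (10) holds.

If $p>0$, write $\zeta=t-a-i\pi=|\zeta|e^{-i\vartheta}$ with $0<\vartheta<\pi$. Assume that $\vartheta\to\vartheta_0$ and $p\,k(x-a,y)/J\to\lambda\in[0,1]$. We have

$$\sigma(t-a)\sim1/\zeta,\qquad k(x-a,y)\sim|\zeta|^{-2},\qquad1+e^{t-a}\sim-\zeta.$$

It follows that $\kappa(t-a)\to\pi-\vartheta_0+\sin\vartheta_0\cos\vartheta_0$. Also $|L|^2/J\to p\lambda$, and $\operatorname{Arg}L\to\vartheta_0$ if $\lambda>0$. Hence

$$\frac\Sigma\pi\to\bar G(a)+p\,\omega(\vartheta_0),\qquad\frac{|L|^2}J\,\omega(\operatorname{Arg}L)\to\lambda p\,\omega(\vartheta_0).$$

For $\xi$ near $a$, $k(x-\xi,y)$ is comparable to $|\zeta+a-\xi|^{-2}$. If $\vartheta_0<\pi$, this is at most a constant times $k(x-a,y)$ for such $\xi<a$. Since $G((a-\varepsilon,a))\to0$ as $\varepsilon\to0$, the mass of $k\,dG/J$ to the left of $a$ tends to zero. Likewise, if $\vartheta_0>0$, the mass to the right of $a$ tends to zero.

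Thus $\lambda=1$ when $0<\vartheta_0<\pi$. When $\vartheta_0=0$ or $\vartheta_0=\pi$, the remaining mass $1-\lambda$ lies just to the right or just to the left of $a$, respectively. There $\bar G$ tends to $\bar G(a)+p/2$ or $\bar G(a)-p/2$. As $\omega(0)=\frac12$ and $\omega(\pi)=-\frac12$, in all three situations

$$K/J\to\bar G(a)+(1-\lambda)\,p\,\omega(\vartheta_0).$$

Combining the three limits gives (10). ∎

### Finitely many pairs are not enough

Under either model, let $F$ have a positive continuous density on some interval $I$, and fix shifts $s_1=1,s_2,\dots,s_n$. Choose a non-zero smooth function $\delta$, compactly supported in the interior of $I$, that satisfies the $2n$ linear conditions

$$\int\delta\,T_{s_k}'\,dx=\int\delta\,F\,T_{s_k}'\,dx=0,\qquad k=1,\dots,n.$$

For small $\varepsilon>0$, both $F+\varepsilon\delta$ and $F-\varepsilon\delta$ are CDFs with positive continuous densities on $I$. Their squares differ by $4\varepsilon F\delta$, so by (9) they have the same pair $\{m_k,c_k\}$ at every $s_k$. They are distinct and have the same mean, so neither is a shift of the other.
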